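# Corrected Loop Estimator: Cramér–Rao Variance with a Nearly Sharp Finite-Sample Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop estimator of Dai and Walter estimates the discounted value of a state $s$ from one sample path of length $T$ with error $\widetilde O(h^2\sqrt{\tau_s/T})$. Here $h=1/(1-\gamma)$ and $\tau_s$ is the maximal expected hitting time of $s$. We add a correction that is computed in one pass with memory linear in the number of states. For every finite irreducible Markov reward process and every $T$, the corrected estimator has root mean squared error at most
$$(1+\epsilon)\frac{\sigma_\star}{\sqrt T}+\widetilde O_\epsilon\left(h\sqrt{\frac{\tau_s}{T}}\,\min\left\{1,\sqrt{\frac{\max_x\tau_x}{T}}\right\}\right),$$
where $\sigma_\star^2\le 8h^2\tau_s$ is the Cramér–Rao variance of the instance. No burn-in, aperiodicity or knowledge of the chain is required. A lower bound matches the second term up to logarithmic factors, including its change of order at $T\approx\max_x\tau_x$. We also prove that the guarantee requires memory polynomial in the number of states.

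## 1 Introduction

Policy evaluation is a basic step of many reinforcement learning algorithms. A fixed policy turns a Markov decision process into a Markov reward process (MRP), and an agent that cannot reset its environment must estimate values from a single path of this MRP.

Dai and Walter (2021) cut the path at its visits to a state $s$. The pieces, called loops, are independent, and a ratio of two averages over them estimates the value $v(s)$. Their main theorem bounds the error by
$$\widetilde O\left(h^2\sqrt{\frac{\tau_s}{T}\log\frac1\delta}\right)\tag{1}$$
with probability $1-\delta$, for rewards in $[0,1]$. The bound holds even if most states have never been seen. However, the estimator does not pool information between visits to other states, so its variance can exceed the optimal one by an arbitrarily large factor.

The model-based estimator has the opposite behavior. It is asymptotically efficient, but before the path has covered the state space it can have a constant error even when $T\gg\tau_s$ (Appendix B.2). It also stores a transition matrix.

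We give one estimator with the strengths of both. It corrects the loop estimate using temporal differences observed at a chosen set $A$ of *anchor* states. The difficulty is that a rough preliminary value function adds noise at every step of a loop, which can cost a factor of $h$ in the second-order variance. Our key step is to refine the preliminary function in $O(\log h)$ rounds, halving the look-ahead in each round. This makes its error vary slowly along the path, and replaces the factor $h$ by $\log^2 h$.

We first derive Bellman equations between anchors and define the estimator (Sections 4.1 and 4.2). We then bound its error over loops (Theorem 4.4), over steps (Theorem 4.5), and with high probability (Corollary 4.6). Lower bounds follow in Section 4.4.

Our contributions are the following.

- **An upper bound for every $T$.** Its leading term is the Cramér–Rao term, with a constant arbitrarily close to one. Its remainder depends on the chain only through hitting times and a logarithm of $|A|$. Even in the worst case it improves (1) by a factor of $h$.
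- **Two lower bounds.** The remainder cannot be reduced by more than logarithmic factors, and a streaming estimator with this guarantee needs $\widetilde\Omega(\sqrt S)$ bits of memory on $S$ states.

Proofs are in Appendix A, and supplementary facts are in Appendix B.

## 2 Related works

Regenerative estimation of discounted values goes back to Fox and Glynn (1989). Using returns to several states to reduce variance is also classical in simulation. Calvin and Nakayama (1998) permute path segments, and Calvin, Glynn and Nakayama (2006) prove central limit theorems for semi-regenerative estimators. Our decomposition at anchors is the semi-regenerative one. Cheikhi and Russo (2023) quantify the asymptotic benefit of pooling trajectories.

Among worst-case results on a single path, the strongest we know is due to Peng (2026). It shows that TD learning reaches sup-norm error $\varepsilon\le1$ in $\widetilde O(h^3/(\pi_{\min}\varepsilon^2)+\mathfrak h_\star)$ steps, where $\pi$ is the stationary distribution and $\mathfrak h_\star$ is a hitting time of the reversed chain. Our leading variance is at most $4h^3/\pi(s)$ and can be far smaller (Section 5). The lower-order terms of the two results are not comparable in general.

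Instance-optimal bounds are known above sample-size thresholds. Khamaru et al. (2021) obtain them with a generative model. Li, Lan and Pananjady (2023) and Mou et al. (2024) treat Markovian data under mixing assumptions, and Yin and Wang (2020) treat finite-horizon episodes. Kallus and Uehara (2022) identify the efficient variance and attain it asymptotically on a mixing trajectory. We are not aware of an earlier bound that has the efficient leading term, is at least as good as (1) for every $T$, and has a matching lower bound on its remainder.

Several ingredients are borrowed. Our last stage has the doubly robust form of Kallus and Uehara, and is related to the martingale control variates of Henderson and Glynn (2002). Unbiasedness of first-visit averages is discussed by Singh and Sutton (1996). Phased TD with a shrinking look-ahead was proposed by Kearns and Singh (2000), who use it to trade bias against variance. We use it to control the roughness of the error (Lemma 4.3). Lemma 4.2 is a total-variance argument in the style of Azar, Munos and Kappen (2013). The memory bound follows the information-theoretic approach of Shamir (2014) and Diakonikolas et al. (2019).

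## 3 Preliminaries

### 3.1 Markov reward processes and discounted values

Let $(X_t,R_t)_{t\ge0}$ be an MRP on a finite or countable space $\mathcal S$, with transition matrix $\mathbf P$. Given the past, the law of $(R_t,X_{t+1})$ depends only on $X_t$. Rewards lie in $[0,1]$; for rewards in $[0,r_{\max}]$, all errors scale by $r_{\max}$. For $\gamma\in[0,1)$, put $h=1/(1-\gamma)$ and
$$v(x)=\mathbb E_x\sum_{t\ge0}\gamma^tR_t\in[0,h].$$
The first return time, expected recurrence time and maximal expected hitting time are
$$H_x^+=\inf\{t>0:X_t=x\},\qquad \rho_x=\mathbb E_xH_x^+,\qquad \tau_x=\sup_y\mathbb E_yH_x^+.$$

### 3.2 Problem statement

We observe $(X_t,R_t)_{0\le t<T}$ from an arbitrary starting state and estimate $v(s)$. We make the same assumption as Dai and Walter.

**Assumption 3.1.** $\tau_s<\infty$.

An *anchor set* is a finite set $A\ni s$ of states reachable from $s$. We write $\tau_A=\max_{x\in A}\tau_x$, which is finite.

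### 3.3 Loops and legs

A *loop* runs from one visit to $s$ to the next. Loops are IID. Write $I$ for the length of a loop, $G$ for its discounted reward, $\Gamma=\gamma^I$, and $\lambda=\mathbb E(1-\Gamma)$. The expected plain and discounted numbers of visits to $x$ in a loop are
$$\nu(x)=\mathbb E_s\sum_{t<H_s^+}\mathbf 1\{X_t=x\},\qquad g(x)=\mathbb E_s\sum_{t<H_s^+}\gamma^t\mathbf 1\{X_t=x\}.$$

Let $a(x)$ be the probability that a loop visits $x$, and let $a=\min_{x\in A}a(x)$. For $x\ne s$, Wald's identity at the end of the first loop that visits $x$ gives $\rho_s/a(x)=\mathbb E_sH_x^++\mathbb E_xH_s^+$. Since $a(s)=1$, we obtain
$$a\ge\rho_s/(2\tau_A).\tag{2}$$

A *leg* runs from one visit to $A$ to the next. Write $Y,Y'$ for its endpoints, $L$ for its length, and $U$ for its reward discounted from its start.

**Definition 3.1 (Anchored variance).**
$$\sigma_A^2=\frac{\rho_s}{\lambda^2}\sum_{x\in A}\frac{g(x)^2}{\nu(x)}\operatorname{Var}_x\big(U+\gamma^Lv(Y')\big).$$

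For $A=\{s\}$ this is the asymptotic variance of the loop estimator. For a finite irreducible chain we have $\pi(x)=\nu(x)/\rho_s$ and $(\mathbf I-\gamma\mathbf P)^{-1}_{sx}=g(x)/\lambda$. Hence $A=\mathcal S$ gives
$$\sigma_\star^2:=\sigma_{\mathcal S}^2=\sum_x\frac{\big[(\mathbf I-\gamma\mathbf P)^{-1}_{sx}\big]^2}{\pi(x)}\operatorname{Var}_x\big(R_0+\gamma v(X_1)\big).$$
This is the Cramér–Rao variance, and $\sigma_A$ is nonincreasing in $A$ (Appendix B.1).

## 4 Main results

### 4.1 Bellman equations over legs

Give each leg the discount $D=\gamma^L\mathbf 1\{Y'\ne s\}$, and define a matrix on $A$ by
$$\mathbf K(x,y)=\mathbb E_x\big[D\,\mathbf 1\{Y'=y\}\big].$$
Its row sums are at most $\gamma$. Starting from an anchor, number the legs $i=0,1,\dots$ and put $W_i=D_0\cdots D_{i-1}$. Thus $W_0=1$, and $W_i=0$ once the path has returned to $s$. We have
$$\mathbb E_x[W_i\phi(Y_i)]=\mathbf K^i\phi(x),\qquad g=\sum_{i\ge0}\mathbf K^i(s,\cdot),\qquad g\mathbf K\le g.\tag{3}$$

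A *payoff* $c$ is a bounded function of a leg. Its value $f(x)=\mathbb E_x\sum_iW_ic_i$ satisfies $f(x)=\mathbb E_xc+\mathbf Kf(x)$. Its temporal difference $\xi=c+Df(Y')-f(Y)$ has mean zero given $Y$. Put
$$\omega(x)=\mathbb E_x\xi^2,\qquad \Sigma(c)=\sum_{x\in A}\frac{g(x)^2}{\nu(x)}\omega(x),\qquad V(c)=\sum_{x\in A}g(x)\omega(x).$$
Since $g\le\nu$, we have $\Sigma\le V$. Since $\xi$ is linear in $c$, $\sqrt\Sigma$ is a seminorm.

**Theorem 4.1 (Leg Bellman equations).** For $\theta\in\mathbb R$, the payoff $c_\theta=U-\theta(1-\gamma^L)$ has a value $f_\theta$ that satisfies
$$v(s)=\theta+f_\theta(s)/\lambda.$$
Moreover, $\sigma_A^2=\rho_s\Sigma(c_{v(s)})/\lambda^2$.

**Lemma 4.2 (Total variance).** If $|c|\le c_{\max}(1-\gamma^L)$, then
$$\frac{\rho_sV(c)}{\lambda^2}\le c_{\max}^2\min\{8\tau_s,\,4h\rho_s\}.$$
In particular, $\sigma_A^2\le\min\{8h^2\tau_s,\,4h^3\rho_s\}$.

### 4.2 Corrected loop estimator

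We take $\theta$ to be a loop estimate and then estimate $f_\theta(s)$. Set
$$J=\lceil\log_2(2h)\rceil,\qquad q_j=2^{-j},\qquad \ell=J(J+\log|A|).$$

**Algorithm 1.** The inputs are $\gamma,s,A,T$ and an integer $k\ge1$. The stages read consecutive parts of the path.

0. *Calibrate.* Wait for $s$. Read loops until their total length is at least $T_0=T/(k+7)$, and let $n$ be their number.
1. *Loop estimate.* On the next $n$ loops, compute $\tilde\lambda=\frac1n\sum(1-\Gamma)$ and $\tilde v=\sum G/\sum(1-\Gamma)\in[0,h]$. Set $c=c_{\tilde v}$.
2. *Refine.* For $j=J,J-1,\dots,1$, read the next $\lfloor n/J\rfloor$ loops. For each anchor $x$ and each of these loops that visits $x$, start at the first such visit and record
$$\sum_{i<Z}W_ic_i+W_Z\hat f_{j+1}(Y_Z).\tag{4}$$
If $j=J$, take $Z=\infty$ and omit the last term. Otherwise draw $Z\ge1$ afresh, with $\mathbb P(Z>i)=(1-q_j)^i$. Abort if some anchor has fewer than $16J$ records at this level. Let $\hat f_j(x)$ be the average of the records for $x$.
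3. *Weigh.* On the next $n$ loops, let $N_x$ count the visits to $x$. Let $\widetilde N_x$ count them with weight $\gamma^t$, where $t$ is the time since the loop began. Put $\hat g(x)=\widetilde N_x/n$.
4. *Correct.* For all anchors $x$ in parallel, let $\bar d(x)$ be the average of $c+D\hat f_1(Y')-\hat f_1(x)$ over the next $kN_x$ legs that start at $x$. An empty average is zero. Put
$$\Phi=\hat f_1(s)+\sum_{x\in A}\hat g(x)\bar d(x).$$

Return $\hat v_T=\tilde v+\Phi/\tilde\lambda$, clipped to $[0,h]$. If the algorithm aborts or the path ends first, return $\tilde v$, or $0$ if $\tilde v$ is not yet available.

Each record (4) is complete by the end of its loop and can be accumulated online. The algorithm therefore makes one pass, stores $O(|A|)$ numbers, and uses $O(|A|)$ operations per step.

### 4.3 Rates of convergence

We first study an *ideal run* of stages 2–4, with $n$ and $c$ fixed. Its path is infinite. Instead of aborting, it fills any shortage up to $16J$ records using independent copies of the MRP. This run is used only in the analysis.

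Write $\|\phi\|_g^2=\sum_{x\in A}g(x)\phi(x)^2$. The following lemma is the main step. Its left-hand side bounds the noise that the error of $\hat f_1$ adds over an entire loop.

**Lemma 4.3 (Smoothness of the error).** In the ideal run, $e=\hat f_1-f$ satisfies
$$\mathbb E\big[\|e\|_g^2-\|\mathbf Ke\|_g^2\big]\le V(c)\min\Big\{2,\frac{64J^2}{na}\Big\}.$$

**Theorem 4.4 (Convergence rate over loops).** In the ideal run, for every $n\ge1$ and every payoff $c$,
$$\|\Phi-f(s)\|_{L^2}\le\sqrt{\frac{\Sigma(c)}{kn}}+25\sqrt{\frac{V(c)}{n}\min\Big\{1,\frac{J^2}{na}\Big\}}.$$

Our main theorem concerns the actual algorithm.

**Theorem 4.5 (Convergence rate over steps).** For each $k\ge1$ there is a constant $C_k$, depending only on $k$, with the following property. For every MRP satisfying Assumption 3.1, every $\gamma$, every anchor set, every starting state and every $T\ge1$,
$$\sqrt{\mathbb E(\hat v_T-v(s))^2}\le\Big(1+\frac4k\Big)\frac{\sigma_A}{\sqrt T}+C_k\Delta_T,$$
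where
$$\Delta_T=h\sqrt{\frac{\tau_s}{T}}\,\min\left\{1,\sqrt{\frac{\ell\,\tau_A}{T}}\right\}.$$

By Lemma 4.2, the right-hand side is $O(h\sqrt{\tau_s/T})$ for fixed $k$, whatever $A$ is. Once $T\ge\ell\tau_A$, the remainder equals $h\sqrt{\ell\tau_s\tau_A}/T$. This threshold depends on the horizon only logarithmically.

**Corollary 4.6 (High probability, and all states).** Let $\delta\le1/2$ and $\Lambda=\log(1/\delta)$. Run Algorithm 1 with $k=1$ on $\lceil8\Lambda\rceil$ consecutive pieces of equal length, and let $\hat v$ be the median of the outputs. This stores $O(|A|+\Lambda)$ numbers. With probability at least $1-\delta$,
$$|\hat v-v(s)|\le C\sigma_A\sqrt{\frac\Lambda T}+Ch\sqrt{\frac{\tau_s\Lambda}{T}}\,\min\left\{1,\sqrt{\frac{\ell\tau_A\Lambda}{T}}\right\},$$
where $C$ is universal. For an irreducible chain on $S$ states, one copy per target with $A=\mathcal S$ and confidence parameter $\delta/S$ gives, with probability at least $1-\delta$,
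$$\|\hat{\mathbf v}-\mathbf v\|_\infty\le C\max_s\sigma_\star(s)\sqrt{\frac{\log(S/\delta)}{T}}+\frac{Ch\tau_{\mathcal S}\sqrt\ell\,\log(S/\delta)}{T}.$$

### 4.4 Lower bounds

In the next theorem, $\kappa>0$ and the constants in $\asymp$ are universal. A *$B$-bit estimator* reads the path once and keeps one of $2^B$ memory states between steps. Its updates may depend on time and on fresh randomness, and its output depends on the final memory state.

**Theorem 4.7 (Necessity of the remainder and of memory).** Let $\gamma\ge1/2$, let $m\ge2$ be an integer, and let $1/m\le p\le1/2$. There is a family of irreducible MRPs on $S=2m+2\lceil h\rceil+3$ states, all satisfying
$$\tau_s\asymp h/p,\qquad\tau_{\mathcal S}\asymp hm,\qquad\sigma_\star^2\le132h^3,\qquad\sigma_{\{s\}}^2\asymp h^2\tau_s,$$
such that the following hold for all $T\ge3h/p$.

(a) Every estimator, on some member and with probability at least $1/4$, has error at least
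$$\kappa h\sqrt{\tau_s/T}\,\min\big\{1,\sqrt{\tau_{\mathcal S}/T}\big\}.$$

(b) Suppose $p=1/m$, $B\ge1$ and $T\le hm^2/(200B)$. Every $B$-bit estimator, on some member and with probability at least $1/4$, has error at least $\kappa h\sqrt{\tau_s/(BT)}$.

Part (a) matches $\Delta_T$ up to $\sqrt\ell$. On this family it is much larger than $\sigma_\star/\sqrt T$ when $\tau_s\gg h$ and $T\ll\tau_s\tau_{\mathcal S}/h$. A larger constant on the leading term therefore cannot replace the remainder.

For part (b), fix $\gamma$ and take $T\asymp m^{3/2}$. Theorem 4.5 with $A=\mathcal S$ gives error $O(\sqrt{\log m/m})$. If $B$ is at most a small multiple of $\sqrt m$, a $B$-bit estimator has error $\Omega(m^{-1/4}B^{-1/2})$. Matching Theorem 4.5 thus requires $B=\Omega(\sqrt S/\log S)$.

## 5 Comparison on an example

Take the family of Theorem 4.7 with $p=1/m$. Then $\tau_s$, $\tau_{\mathcal S}$ and $1/\pi_{\min}$ all have the same order $\tau=hm$. Up to logarithms, the following numbers of steps correspond to error $\varepsilon\le1$ at $s$.

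| Result | Steps |
|---|---|
| Bound of Dai and Walter (2021) | $h^4\tau/\varepsilon^2$ |
| Leading term of Peng (2026), which covers all states | $h^3\tau/\varepsilon^2$ |
| Exact asymptotic variance of the loop estimator | $h^2\tau/\varepsilon^2$ |
| Corollary 4.6 with $A=\mathcal S$ | $h^3/\varepsilon^2+h\tau/\varepsilon$ |

In the last row, the hitting time no longer multiplies $\varepsilon^{-2}$. The third row shows that a better analysis of the uncorrected estimator could not achieve this.

## 6 Discussions

The anchor set trades memory for variance. With $A=\{s\}$ the estimator stores a constant number of quantities. With $A=\mathcal S$ it has the asymptotic accuracy of a model-based method, up to the factor $1+4/k$, without storing a model. Anchors that are too rare cost at most a constant factor in the worst-case rate.

Some questions remain. We do not know whether $\sqrt\ell$ can be removed, or where the memory requirement lies between $\widetilde\Omega(\sqrt S)$ bits and $O(S)$ numbers. The algorithm takes $T$ and $A$ as inputs, and its median version also takes $\delta$. Choosing $A$ from the data would be useful. We have not optimized the constants or run experiments.

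## Appendix A. Detailed proofs

### A.1 Moments of loop quantities

The following is a form of Kac's moment formula (Fitzsimmons and Pitman 1999).

**Lemma A.1.** Let $H$ be the first positive time at which the chain is in a given set. Let $F=\sum_{t<H}\beta^t\phi(X_t)$, with $\beta\in[0,1]$ and $\phi\ge0$. If $\sup_y\mathbb E_yF\le b$, then $\mathbb E_xF^p\le p!\,b^{p-1}\mathbb E_xF$ for all integers $p\ge1$.

*Proof.* We have $F^p\le p!\sum_{t_1\le\dots\le t_p<H}\prod_i\beta^{t_i}\phi(X_{t_i})$. Given the path up to a time $t_{p-1}<H$, the sum over $t_p$ has mean at most $b$. Repeat this step $p-1$ times. ∎

Put $\lambda_*=\sup_y\mathbb E_y(1-\gamma^{H_s^+})\le\min\{1,\tau_s/h\}$. Consider the identity
$$I=\sum_{t<I}\gamma^t\big[1+(1-\gamma)(I-1-t)\big].$$
Given the path up to a time $t<I$, the mean of $I-t$ is at most $\tau_s$. Also $\mathbb E\sum_{t<I}\gamma^t=h\lambda$. Taking expectations gives $\rho_s\le\lambda(h+\tau_s)$. Together with $\lambda\ge1/h$, this yields
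$$\rho_s\lambda_*/\lambda\le\min\{2\tau_s,\,h\rho_s\}.\tag{5}$$

By Lemma A.1, each loop quantity $F$ below satisfies $\mathbb E|F|^p\le p!\,\mu b^{p-1}$. The last column uses (2) and (5).

| $F$ | $\mu$ | $b$ | lower bound on $\mu/b$ |
|---|---|---|---|
| $I$ | $\rho_s$ | $\tau_s$ | $\rho_s/\tau_s$ |
| $1-\Gamma$ | $\lambda$ | $\lambda_*$ | $\rho_s/(2\tau_s)$ |
| $(G-v(s)(1-\Gamma))/h$ | $\lambda$ | $\lambda_*$ | $\rho_s/(2\tau_s)$ |
| number of visits to $x\in A$ | $\nu(x)$ | $\nu(x)/a(x)$ | $a\ge\rho_s/(2\tau_A)$ |

The third row holds because its absolute value is at most $1-\Gamma$.

For the average $\bar F$ of $n$ independent copies, these moment bounds and Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Corollary 2.11) give
$$\mathbb P(|\bar F-\mathbb EF|\ge\epsilon\mu)\le2e^{-\epsilon^2n\mu/(6b)},\qquad 0<\epsilon\le1.\tag{6}$$
Expanding the fourth moment gives $\mathbb E(\bar F-\mathbb EF)^4\le12\mu^2b^2/n^2+384\mu b^3/n^3$. Hence
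$$\|\bar F-\mathbb EF\|_{L^4}\le5\mu\sqrt{b/(n\mu)}\qquad\text{if }n\mu\ge b.\tag{7}$$

### A.2 Proof of Theorem 4.1

Summing over legs gives
$$f_\theta(x)=\mathbb E_x\Big[\sum_{t<H_s^+}\gamma^tR_t-\theta(1-\gamma^{H_s^+})\Big].$$
By the strong Markov property, this equals $v(x)-\theta-(v(s)-\theta)\mathbb E_x\gamma^{H_s^+}$. At $x=s$ it is $\lambda(v(s)-\theta)$.

For $\theta=v(s)$ we get $f_\theta=v-v(s)$, which vanishes at $s$. Thus $Df_\theta(Y')=\gamma^Lf_\theta(Y')$, and $\xi=U+\gamma^Lv(Y')-v(Y)$. The formula for $\sigma_A^2$ follows. ∎

### A.3 Proof of Lemma 4.2

By scaling, take $c_{\max}=1$. Since $\sum_iW_i(1-\gamma^{L_i})=1-\gamma^{H_s^+}$, we have $|f|\le\lambda_*$ and $\sum_xg(x)\mathbb E_x(1-\gamma^L)=\lambda$.

The return time to $A$ is at most $H_s^+$, so Lemma A.1 gives $\mathbb E_x(1-\gamma^L)^2\le2\lambda_*\mathbb E_x(1-\gamma^L)$. Using $D^2\le D\le1$,
$$\omega(x)=\mathbb E_x\big(c+Df(Y')\big)^2-f(x)^2\le4\lambda_*\mathbb E_x(1-\gamma^L)+\mathbf K(f^2)(x)-f(x)^2.$$
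Sum against $g$ and use $g\mathbf K\le g$ to get $V(c)\le4\lambda_*\lambda$. Now apply (5).

For $\theta\in[0,h]$, both $U$ and $\theta(1-\gamma^L)$ lie in $[0,h(1-\gamma^L)]$. So $c_\theta$ satisfies the hypothesis with $c_{\max}=h$. The bound on $\sigma_A^2$ follows from $\Sigma\le V$. ∎

### A.4 Proof of Lemma 4.3

Write $\|\cdot\|=\|\cdot\|_g$, $V=V(c)$ and $e_j=\hat f_j-f$.

**Operators.** For $0\le j\le J$, put
$$\mathbf R_j=(\mathbf I-(1-q_j)\mathbf K)^{-1},\qquad\mathbf Q_j=q_j\mathbf K\mathbf R_j,\qquad\mathcal D_j(\phi)=\|\phi\|^2-\|\mathbf Q_j\phi\|^2.$$
These matrices commute, and $\mathbf Q_0=\mathbf K$. We must bound $\mathbb E\mathcal D_0(e_1)$.

Cauchy–Schwarz and (3) give $\|\mathbf K\phi\|^2\le g\mathbf K(\phi^2)\le\|\phi\|^2$. Hence $\mathbf K$, $q_j\mathbf R_j$ and $\mathbf Q_j$ are contractions. Also $q_jg\mathbf R_j\le g$ and $g\mathbf Q_j\le g$.

Since $\mathbf I-\mathbf Q_j=\mathbf R_j(\mathbf I-\mathbf K)$, we have
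$$q_j(\mathbf I-\mathbf Q_j)\mathbf Q_i=q_i(\mathbf I-\mathbf Q_i)\mathbf Q_j.$$
Therefore $\|(\mathbf I-\mathbf Q_j)\mathbf Q_i\phi\|\le2(q_i/q_j)\|\phi\|$. Combining this with $\mathcal D_j(\psi)\le2\|\psi\|\,\|(\mathbf I-\mathbf Q_j)\psi\|$ gives
$$q_j\mathcal D_j(\mathbf Q_i\phi)\le4q_i\|\phi\|^2.\tag{8}$$

**One level.** Fix $1\le j<J$ and condition on the earlier levels. By telescoping, a record (4) from $x$ equals
$$f(x)+\sum_{i<Z}W_i\xi_i+W_Ze_{j+1}(Y_Z).$$
The middle term is a sum of martingale differences. Since $W_i^2\le W_i$, its second moment is at most $\mathbf R_j\omega(x)$. The last term has mean $\mathbf Q_je_{j+1}(x)$ and second moment at most $\mathbf Q_j(e_{j+1}^2)(x)$. Thus
$$\sum_xg(x)\operatorname{Var}(\text{record from }x)\le2V/q_j+2\mathcal D_j(e_{j+1}).\tag{9}$$
At level $J$, a record has mean $f(x)$. Since $W_i^2\le\gamma^iW_i$, the left-hand side of (9) is then at most $\sum_i\gamma^ig\mathbf K^i\omega\le hV\le V/q_J$.

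Fix $x$. The number $M_x$ of loops at this level that visit $x$ is binomial with parameters $\lfloor n/J\rfloor$ and $a(x)$. Given which loops these are, their records for $x$ are IID with the law just described, by the strong Markov property. Their average, including any added records, therefore has the mean of one record. Its variance is that of one record multiplied by
$$\mathbb E\frac1{\max\{M_x,16J\}}\le r:=\min\Big\{\frac1{16J},\frac{2J}{na}\Big\}.$$
Here we used $\mathbb E[1/(M_x+1)]\le1/((\lfloor n/J\rfloor+1)a(x))$. Independence between different anchors is not needed.

Put $\zeta_J=e_J$, and $\zeta_j=e_j-\mathbf Q_je_{j+1}$ for $j<J$. Then $\zeta_J,\dots,\zeta_1$ are martingale differences, with
$$q_J\mathbb E\|\zeta_J\|^2\le rV,\qquad q_j\mathbb E\|\zeta_j\|^2\le2r\big(V+q_j\mathbb E\mathcal D_j(e_{j+1})\big).\tag{10}$$

**Recursion.** For $0\le j<J$,
$$e_{j+1}=\sum_{i=j+1}^J\mathbf Q_{j+1}\cdots\mathbf Q_{i-1}\zeta_i.$$
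Since $\mathcal D_j$ is a quadratic form, the cross terms have mean zero. For $i\ge j+2$, inequality (8) with $q_{i-1}=2q_i$ bounds $q_j\mathcal D_j$ of the $i$-th term by $8q_i\|\zeta_i\|^2$. For $i=j+1$, the same bound follows from $\mathcal D_j(\phi)\le\|\phi\|^2$.

Let $S_j=8\sum_{i\ge j}q_i\mathbb E\|\zeta_i\|^2$, with $S_{J+1}=0$. We have shown that $q_j\mathbb E\mathcal D_j(e_{j+1})\le S_{j+1}$. By (10),
$$V+S_j\le(1+16r)(V+S_{j+1}),\qquad1\le j\le J.$$
Since $16rJ\le1$,
$$\mathbb E\mathcal D_0(e_1)\le S_1\le(e^{16rJ}-1)V\le32rJV.$$
Substituting the value of $r$ proves the lemma. ∎

### A.5 Proof of Theorem 4.4

**The random counts.** We first show, with $0/0=0$, that
$$\mathbb E\frac{\widetilde N_x^2}{N_x}\le\frac{ng(x)^2}{\nu(x)}+g(x)\min\Big\{n,\frac{72}{a}\Big\}.\tag{11}$$
Drop $x$ from $N_x,\widetilde N_x,g(x),\nu(x)$. The bound with $n$ follows from $\widetilde N\le N$. For the other bound, put $w=g/\nu\le1$ and write
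$$\frac{\widetilde N^2}{N}=2w\widetilde N-w^2N+\frac{(\widetilde N-wN)^2}{N}.$$
The first two terms together have mean $ng^2/\nu$.

By Lemma A.1, the plain and discounted counts of one loop have second moments at most $2\nu^2/a$ and $2g\nu/a$. Hence $\mathbb E(\widetilde N-wN)^2\le4ng\nu/a$. On $\{N\ge n\nu/2\}$, the last term thus contributes at most $8g/a$.

On the complement, bound the last term by $\widetilde N+w^2N$. Each loop contributes mean at most $2g$ to this sum, and is independent of the count $N'$ from the other $n-1$ loops. The contribution is therefore at most $2ng\,\mathbb P(N'<n\nu/2)$. This probability is at most $32/(na)$, by Chebyshev's inequality if $n\ge4$ and trivially otherwise. This proves (11).

**Decomposition.** Let $e=\hat f_1-f$ and $\chi=De(Y')-\mathbf Ke(Y)$. Given $e$ and $Y$, the variable $\chi$ has mean zero. Moreover,
$$\sum_xg(x)\mathbb E_x\chi^2\le g\mathbf K(e^2)-\|\mathbf Ke\|_g^2\le\mathcal D_0(e).\tag{12}$$
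The quantity averaged in stage 4 is $\xi+\chi-(\mathbf I-\mathbf K)e(x)$. With bars denoting stage 4 averages,
$$\Phi-f(s)=\underbrace{\sum_x\hat g(x)\bar\xi(x)}_{E_1}+\underbrace{\sum_x\hat g(x)\bar\chi(x)}_{E_2}+\underbrace{e(s)-\hat g(\mathbf I-\mathbf K)e}_{E_3}.$$

The weight of each stage 4 leg is known when the leg begins, and exactly $kN_x$ legs from $x$ are used. So $E_1$ and $E_2$ are bounded martingale sums, given stages 2 and 3. By (11),
$$\mathbb EE_1^2=\frac1{kn^2}\sum_x\omega(x)\,\mathbb E\frac{\widetilde N_x^2}{N_x}\le\frac{\Sigma(c)}{kn}+\frac{V(c)}n\min\Big\{1,\frac{72}{na}\Big\}.$$
The same computation applies to $E_2$. Stage 3 is independent of $e$, and $\mathbb E[\widetilde N_x^2/N_x]\le ng(x)$. Hence (12) gives $\mathbb EE_2^2\le\mathbb E\mathcal D_0(e)/n$.

Finally, over one stage 3 loop, telescoping gives
$$e(s)-\sum_iW_i(\mathbf I-\mathbf K)e(Y_i)=-\sum_iW_i\chi_i.$$
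Given $e$, the term $E_3$ is the average of $n$ independent copies of this centered variable. By (12), $\mathbb EE_3^2\le\mathbb E\mathcal D_0(e)/n$. Apply Lemma 4.3 and Minkowski's inequality, and use $\sqrt{72}+2\cdot8<25$. ∎

### A.6 Proof of Theorem 4.5

In this proof, $C$ and $\kappa$ are positive constants that depend only on $k$. Write $v=v(s)$ and $u=T/\tau_s$. The error is always at most $h$, and $\Delta_T\ge h\min\{u^{-1/2},u^{-1}\}$. We may therefore assume that $u$ exceeds any given constant. Then $h/u\le\Delta_T$.

Choose $\epsilon=\epsilon(k)>0$ such that
$$\epsilon\le\frac1{2k+1},\qquad(1+\epsilon)^2(k+5)\le k+6,\qquad\frac{\sqrt{1+7/k}}{(1-\epsilon)^{3/2}}\le1+\frac4k.$$
Extend the path to infinity, and couple the algorithm with its ideal run. Put $v^\circ=\tilde v+\Phi/\tilde\lambda$, using the ideal $\Phi$. Since $n$ is a stopping time for the sequence of loops, the later loops are IID given $n$.

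**Step 1: timing.** Put $n_0=T_0/\rho_s\ge u/(k+7)$, $n_-=\lceil(1-\epsilon)n_0\rceil$ and $n_+=\lfloor(1+\epsilon)n_0\rfloor$. Define three events.

- $\mathcal G_1$: $n_-\le n\le n_+$ and $\tilde\lambda\ge(1-\epsilon)\lambda$.
- $\mathcal G_2$: the first $(k+5)n_+$ loops end before step $T$.
- $\mathcal B$: the ideal run adds a record in stage 2, or needs more than $(k+1)n$ loops in stage 4.

For large $u$, we have $n_-\le(1-\epsilon/2)n_0$ and $n_+\ge(1+\epsilon/2)n_0$. Apply (6) to the total lengths of $n_-$ and of $n_+$ loops, and then to $\tilde\lambda$ given $n$. This gives $\mathbb P(\mathcal G_1^c)\le Ce^{-\kappa u}$.

Lemma A.1 gives $\mathbb E_y\exp(H_s^+/(2\tau_s))\le2$ for every $y$. So the first visit to $s$ occurs before $T_0$, except with probability $2e^{-\kappa u}$. By (6), the first $(k+5)n_+$ loops have total length at most $(1+\epsilon)^2(k+5)T_0\le(k+6)T_0$, except with probability $2e^{-\kappa u}$. Hence $\mathbb P(\mathcal G_2^c)\le Ce^{-\kappa u}$.

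On $\mathcal G_1\cap\mathcal G_2$, the output is either $\tilde v$ or the clipped $v^\circ$. If $\mathcal B$ does not occur, the algorithm uses at most $(k+5)n$ loops, so the output is the latter. Thus
$$|\hat v_T-v|\le h\mathbf 1_{(\mathcal G_1\cap\mathcal G_2)^c}+|\tilde v-v|\mathbf 1_{\mathcal G_1\cap\mathcal B}+|v^\circ-v|\mathbf 1_{\mathcal G_1}.\tag{13}$$
The first term has $L^2$ norm at most $Ch/u$.

For the other two terms, condition on a value $n\in[n_-,n_+]$. Then $n\rho_s\ge(1-\epsilon)T/(k+7)$, and (2) gives $na\ge\kappa T/\tau_A$.

**Step 2: the loop estimate.** The variable $\tilde\lambda(\tilde v-v)$ is the average of $G-v(1-\Gamma)$ over $n$ loops. This has mean zero by Theorem 4.1. By (7),
$$\|(\tilde v-v)\mathbf 1_{\mathcal G_1}\|_{L^4}\le\frac{Ch}{\sqrt u},\qquad\|(1-\lambda/\tilde\lambda)\mathbf 1_{\mathcal G_1}\|_{L^4}\le\frac C{\sqrt u}.\tag{14}$$

**Step 3: the fallback.** Suppose first that $na\ge64J^2$. Each binomial count in stage 2 has mean at least $na/(2J)\ge32J$. By the Chernoff bound, it is below $16J$ with probability at most $e^{-na/(16J)}$.

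Stage 4 ends within $(k+1)n$ loops if two conditions hold for every anchor $x$: $N_x\le(1+\epsilon)n\nu(x)$, and those loops visit $x$ at least $(1-\epsilon)(k+1)n\nu(x)$ times. Indeed, $k(1+\epsilon)\le(k+1)(1-\epsilon)$. By (6) and a union bound,
$$\mathbb P(\mathcal B\mid n)\le|A|(J+4)e^{-\kappa na/J}.$$
For $M\ge1$ and $y>0$, we have $\min\{1,Me^{-y}\}\le(1+\log M)/y$. Hence $\mathbb P(\mathcal B\mid n)\le C\ell/(na)$. This also holds trivially when $na<64J^2$.

Given $n$, the event $\mathcal B$ depends only on the states visited after stage 1, so it is independent of stage 1. By (14), the second term of (13) has $L^2$ norm at most $C\Delta_T$.

**Step 4: the corrected estimate.** By Theorem 4.1,
$$v^\circ-v=(\tilde v-v)\Big(1-\frac\lambda{\tilde\lambda}\Big)+\frac{\Phi-f_{\tilde v}(s)}{\tilde\lambda}.\tag{15}$$
On $\mathcal G_1$, the first term has $L^2$ norm at most $Ch/u$, by (14) and Cauchy–Schwarz.

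We have $c_{\tilde v}=c_v+(v-\tilde v)(1-\gamma^L)$. The seminorm property, Theorem 4.1 and Lemma 4.2 give
$$\frac{\sqrt{\rho_s\Sigma(c_{\tilde v})}}\lambda\le\sigma_A+|\tilde v-v|\sqrt{8\tau_s},\qquad\frac{\rho_sV(c_{\tilde v})}{\lambda^2}\le8h^2\tau_s.$$
Apply Theorem 4.4 conditionally on stages 0 and 1. On $\mathcal G_1$, the second term of (15) has conditional $L^2$ norm at most
$$\frac{\sigma_A}{(1-\epsilon)\sqrt{kn\rho_s}}+\frac{C|\tilde v-v|}{\sqrt u}+C\Delta_T.$$
By the choice of $\epsilon$, the first summand is at most $(1+4/k)\sigma_A/\sqrt T$. By (14), the second has $L^2$ norm at most $Ch/u$ on $\mathcal G_1$.

All these bounds are uniform over $n\in[n_-,n_+]$. Substituting them into (13) proves the theorem. ∎

### A.7 Proof of Corollary 4.6

Let $m=\lceil8\Lambda\rceil$. If $T<m$, output zero; the bound then exceeds $h$ for a suitable $C$. Otherwise each piece has length $\lfloor T/m\rfloor\ge T/(2m)$.

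Theorem 4.5 holds from every starting state. So, conditionally on the earlier pieces, each output has error above twice the bound of that theorem with probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the outputs do so with probability at most $e^{-m/8}\le\delta$. The statement for all states follows from a union bound. ∎

### A.8 Proof of Theorem 4.7

**The family.** Members are indexed by $b\in\{\pm1\}$, $z\in\{\pm1\}^m$ and $\eta\in[0,1/2]$. The path starts at a hub $o$ and consists of IID rounds of length $d=\lceil h\rceil+3\le3h$.

1. From $o$, move to $s$ with probability $p$, and otherwise to a state $s'$.
2. From $s$, move to the leaf $(i,z_i)$, with $i$ uniform in $\{1,\dots,m\}$. From $s'$, move to a uniform leaf $(i,u)\in\{1,\dots,m\}\times\{\pm1\}$.
3. From the leaf $(i,u)$, enter corridor $y\in\{\pm1\}$ with probability $(1+b\eta z_iuy)/2$.
4. Traverse the $\lceil h\rceil$ states of that corridor and return to $o$.

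The reward is one in corridor $+1$ and zero elsewhere.

A round visits each given leaf with probability between $1/(4m)$ and $1/m$. It visits each corridor with probability at least $1/4$. This gives $\rho_s=d/p$, $\tau_s\asymp d/p$ and $\tau_{\mathcal S}\asymp dm$.

Since $\gamma^{d-1}\le1/e$, the discounted number of visits from $s$ is at most $2$ for each of $o$ and $s'$, and at most $2/m$ for each leaf. The stationary probabilities of these states are at least $1/d$, $1/(2d)$ and $1/(4md)$, respectively. The one-step variance is at most $h^2$. It vanishes in the corridors, and also at $s$, whose successors all have the same value. Therefore
$$\sigma_\star^2\le(4+8+32)dh^2\le132h^3.$$

Seen from $s$, the first corridor is worth either zero or
$$\gamma^2\sum_{t<\lceil h\rceil}\gamma^t\ge h/8.$$
The second outcome has probability $(1+b\eta)/2\in[1/4,3/4]$, independently of the later rounds. Thus $\sigma_{\{s\}}^2\ge\kappa h^2\rho_s$, and Lemma 4.2 gives the matching upper bound.

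Each later round is rewarded with probability $(1+pb\eta)/2$. So $v(s)$ does not depend on $z$, and its values for $b=\pm1$ differ by at least $h\eta/8$.

Let $\mathbb P_b$ be the law with $z$ drawn uniformly. Suppose the laws of the output under $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation. Then, by the two-point argument, the error is at least $h\eta/16$ with probability at least $1/4$ on some member. The observations are a function of $N=\lceil T/d\rceil$ rounds, where $1/p\le N\le2T/d$.

**Part (a).** Condition on the type ($s$ or $s'$) and the index $i$ of every round. Their law does not depend on $(b,z)$. The remaining data are then independent across indices.

If no round of type $s$ has index $i$, the data for that index have the same law under both signs, because $bz_i$ is uniform. For every other index, reveal $z_i$, which can only increase the divergence. Each round with such an index then contributes Kullback–Leibler divergence $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. The expected number of these rounds is at most $N(p+Np/m)$. Hence, on the first $N$ rounds,
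$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4\eta^2Np(1+N/m).$$
Take $\eta=\frac14(Np(1+N/m))^{-1/2}$. By Pinsker's inequality, the total variation is below $1/2$. This $\eta$ has order $\sqrt{\tau_s/T}\min\{1,\sqrt{\tau_{\mathcal S}/T}\}$, as required.

**Part (b).** Let $\mathbb Q$ be the law of IID rounds that have the same type probabilities and uniform $(i,u,y)$. Let $M$ be the memory before a given round. Under $\mathbb P_b$, put $\mu_i=\mathbb E[z_i\mid M]$ and $\psi=\frac1m\sum_i\mu_i^2$. Write $\mathrm I$ for mutual information. Pinsker's inequality and the independence of the $z_i$ give
$$\mathbb E\psi\le\frac2m\sum_i\mathrm I(z_i;M)\le\frac2m\mathrm I(z;M)\le\frac{2B}m.$$

Given $M$, the density of the next round relative to $\mathbb Q$ is $1+b\eta\mu_iuy$ for type $s'$, and $(1+\mu_iu)(1+b\eta y)$ for type $s$. Its $\chi^2$ divergence is thus at most $\eta^2\psi+p(\eta^2+2\psi)$.

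By data processing, the chain rule and $\mathrm{KL}\le\chi^2$, each round increases the divergence between the laws of the memory under $\mathbb P_b$ and $\mathbb Q$ by at most the mean of this quantity. With $p=1/m$, the final divergence is at most
$$\frac{3NB\eta^2}{m}+\frac{4NB}{m^2}.$$
The hypothesis gives $N\le m^2/(100B)$. Take $\eta^2=m/(100NB)\le1/100$, so that the divergence is at most $0.07$.

By Pinsker's inequality, for each sign the law of the final memory is within $1/4$ of its law under $\mathbb Q$. The two laws are therefore within $1/2$ of each other. Finally, $\eta\asymp\sqrt{\tau_s/(BT)}$. ∎

## Appendix B. Additional results

### B.1 The anchored variance

**Cramér–Rao bound.** We recall the standard calculation for a finite irreducible chain with $\sigma_\star>0$. Put $\xi=R_0+\gamma v(X_1)-v(X_0)$ and $w_\star(x)=(\mathbf I-\gamma\mathbf P)^{-1}_{sx}/\pi(x)$. Multiply the law of $(R_0,X_1)$ at each state $x$ by $1+\theta w_\star(x)\xi$. At $\theta=0$, the derivative of $v(s)$ is $\sigma_\star^2$, and the Fisher information of the path is $(1+o(1))T\sigma_\star^2$. The Cramér–Rao bound for this submodel is therefore $(1+o(1))\sigma_\star^2/T$.

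**Monotonicity.** Let $t_A$ be the last time up to $t$ at which the path is in $A$. Put $w=g/\nu$ and $\omega_1(x)=\mathbb E_x\xi^2$. Orthogonality of the temporal differences within a leg gives
$$\frac{\lambda^2\sigma_A^2}{\rho_s}=\mathbb E_s\sum_{t<H_s^+}\big(w(X_{t_A})\gamma^{t-t_A}\big)^2\omega_1(X_t).$$
View $\rho_s^{-1}\mathbb E_s\sum_{t<H_s^+}$ as an expectation over pairs consisting of a loop and a time. By the Markov property, $w(X_{t_A})\gamma^{t-t_A}$ is the conditional mean of $\gamma^t$ given the word $(X_{t_A},\dots,X_t)$. For $A'\supseteq A$, the word for $A'$ is a function of the word for $A$, and both determine $X_t$. Jensen's inequality gives $\sigma_{A'}\le\sigma_A$.

### B.2 The model-based estimator before coverage

Let $s$ move to one of $m$ leaves chosen uniformly. Each leaf stays put with probability $1/2$ and otherwise returns to $s$. The reward is one at $s$ and zero elsewhere, and $\gamma=1/2$. Then $\tau_s=3$ and $v(s)=1/(1-\mathbb E\Gamma)$, with $\mathbb E\Gamma=1/6$.

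Take $m=T^3$ and let $T\to\infty$. With probability tending to one, no leaf is entered twice. Fit the empirical transition matrix to the completed loops. A leaf occupied for $j$ steps receives exit probability $1/j$, so a loop through it has fitted expected discount $1/(2(j+1))$. The fitted value of $\mathbb E\Gamma$ therefore converges in probability to
$$\sum_{j\ge1}\frac{2^{-j}}{2(j+1)}=\log2-\frac12\ne\frac16.$$
The error of the model-based estimator stays bounded away from zero. On the same instances, Theorem 4.5 gives error $O(T^{-1/2})$ for every anchor set.
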